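# Subset Selection with Small Leverages: One Subset Is Asymptotically Minimax in Every Unitarily Invariant Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We select $k$ rows from a real $m\times n$ matrix of rank $n$ whose leverages are at most $\mu$. Put $r=k/m$. We prove that there is a single selection whose normalised Gram matrix is as close to $rI$, in every unitarily invariant norm at once, as a semicircular spectrum of variance $\mu r(1-r)$. This holds up to a factor that tends to 1 as $\mu/(r(1-r))\to0$, uniformly in $n$, and it is asymptotically sharp in the worst case for each norm. A version for arbitrary matrices holds when $k/n$ is large and the rows are rescaled by their leverages. The spectral norm case gives the asymptotically optimal constant in Weaver's two-part form of the Kadison–Singer theorem for real vectors. These are existence results.

## 1. Introduction

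Let $X\in\mathbf R^{m\times n}$ have rank $n$ and rows $x_i^T$. We seek a permutation matrix $P$ such that

$$PX=\begin{bmatrix}A\\B\end{bmatrix},\quad A\in\mathbf R^{k\times n},\qquad M:=(X^TX)^{-1/2}A^TA\,(X^TX)^{-1/2},\tag{1}$$

where $M$ is as close as possible to $rI$, with $r=k/m$. The *leverages* of $X$ are the numbers $x_i^T(X^TX)^{-1}x_i$.

In regression, $M$ compares the information in $k$ observations with that in all $m$. Each classical design criterion looks at a different feature of its spectrum. Using a separate deletion rule for each criterion, de Hoog and Mattheij [7, 8] obtained

$$\operatorname{tr}M^{-1}\le n\,\frac{m-n+1}{k-n+1},\qquad \det M\ge\binom kn\Big/\binom mn .\tag{2}$$

They noted that the determinant bound is much stronger than their bounds for individual singular values would suggest. This raises a question: what can one selection guarantee about the *whole* spectrum?

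Later work treats one or two features at a time. The first bound in (2) is reported in [9] to be the best known. Interlacing polynomials control a single eigenvalue, with a subset that depends on its index [15, 18]. With weights chosen by the algorithm, both extreme eigenvalues can be controlled [3].

Without weights, two-sided control is the Kadison–Singer problem. For leverages at most $\mu$, it was shown in [14] that some set of rows has $\|M-\frac12I\|_2\le\sqrt{2\mu}+\mu$. This was improved in [4] to $\sqrt{2\mu(1-2\mu)}$ for $\mu\le\frac14$. For general inclusion probabilities, an error of four standard deviations was obtained in [10], and of three in [19].

We answer the question when $\mu/(r(1-r))$ is small. The answer is the semicircle law. One selection attains it in every unitarily invariant norm, and for some matrices no selection does appreciably better in any such norm. In particular, the sharp number of standard deviations in this regime is two.

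The proof uses several existing ideas:

- Lehner's variational formula [11] for the edge of a semicircular spectrum;
- comparison with a free model after discarding a few directions of large variance [1, 2];
- rounding by binary digits [12].

The use of a regularised Lehner formula as a rounding potential, with the unspent variance included and the step weighted by the dual variable, is also not ours. We recall it from 2026 preprints on matrix discrepancy by Akbas and Sra, Ezeunala and Jiang, and Kathuria, which we have not been able to consult. As we remember them, they bound the spectral norm with larger constants. To our knowledge, the sharp constant and the simultaneous control of the whole spectrum are new.

Section 2 contains the results and their proofs. Section 3 compares them with (2).

## 2. Results

Let $\nu$ be the semicircle law, with density $\sqrt{4-\lambda^2}/(2\pi)$ on $[-2,2]$. Define $\gamma(u)$ by $\nu([\gamma(u),2])=u$, and put

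$$\gamma_j=n\int_{(j-1)/n}^{j/n}\gamma(u)\,du,\qquad \Gamma=\operatorname{diag}\Big(n\int_{(j-1)/n}^{j/n}\gamma(u/2)\,du\Big)_{j=1}^n .$$

Thus the $\gamma_j$ are semicircular eigenvalues, and $\Gamma$ holds semicircular singular values. Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order. For $v_i\in\mathbf R^n$ we write $V_i=v_iv_i^T$ and $\ell_i=|v_i|^2$. The letters $C,c$ denote positive absolute constants.

**Theorem 1.** Let $v_1,\dots,v_m\in\mathbf R^n$, and let $y\in[0,1]^m$ have integer sum $k$. Suppose that $\sigma>0$, $0<\varepsilon\le1$ and

$$\sum_i y_i(1-y_i)V_i^2\preceq\sigma^2I,\qquad \max_i\ell_i\le\varepsilon\sigma .$$

Put $\delta=C\varepsilon^c$. There is a set $S$ of exactly $k$ indices such that $W=\sigma^{-1}\big(\sum_{i\in S}V_i-\sum_iy_iV_i\big)$ has all of the following properties.

(a) $\|W\|_2\le2+\delta$.

(b) $\frac1n\operatorname{tr}f(W)\le\int f\,d\nu+\delta$ for every convex 1-Lipschitz function $f$.

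(c) $\sum_{j\le l}\lambda_j(\pm W)\le\sum_{j\le l}\gamma_j+\delta l$ for both signs and all $l\le n$.

(d) $|||W|||\le(1+\delta)\,|||\Gamma|||$ for every unitarily invariant norm.

We need some standard facts about free semicircular elements [1, 6, 11]. Let $s_1,s_2,\dots$ be free standard semicircular elements with trace $\tau$. For real symmetric matrices $W$ and $E_i$, let $T=W\otimes1+\sum_iE_i\otimes s_i$. Then

$$\|T\|\le\|W\|_2+2\Big\|\sum_i E_i^2\Big\|_2^{1/2}.$$

For $z\notin[-\|T\|,\|T\|]$, the matrix $G(z)=(\mathrm{id}\otimes\tau)(z-T)^{-1}$ is complex symmetric and satisfies

$$G^{-1}+W+\sum_iE_iGE_i=zI.\tag{3}$$

Two consequences will be used.

(F1) If $W=0$ and $\sum E_i^2=\sigma^2I$, then $T$ has the semicircle law of variance $\sigma^2$. This follows by expanding (3) at infinity.

(F2) For convex $f$, deleting a term $E_i\otimes s_i$ does not increase $(\operatorname{tr}\otimes\tau)f(T)$. Indeed, this functional is convex in $T$ and unchanged by $s_i\mapsto-s_i$.

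We also use an elementary fact, obtained by removing the largest eigenvalues.

(F3) A positive semidefinite quadratic form with trace at most $LN$ is at most $(L/\theta)|w|^2$ on a spectral subspace of codimension at most $\theta N$.

The main step rounds all coordinates except a set of bounded total size.

**Lemma 1.** There are absolute constants $\eta_0>0$ and $C_0\ge23$ with the following property. Let $\eta\le\eta_0$ be a power of 2, and suppose that

$$\ell_i\le\varepsilon\le\eta^{C_0},\qquad \eta^2\le y_i\le1-\eta^2,\qquad \sum_iy_i(1-y_i)V_i^2\preceq I .$$

Then there is $x\in[0,1]^m$ with $\sum x_i=\sum y_i$ such that $W=\sum(x_i-y_i)V_i$ satisfies

$$\|W\|_2\le2+\sqrt\eta,\qquad \frac1n\operatorname{tr}|W-tI|\le\int|\lambda-t|\,d\nu(\lambda)+\sqrt\eta\quad(t\in\mathbf R),\tag{4}$$

$$\sum_{i:\,0<x_i<1}V_i\preceq11\,\eta^{-21}I.\tag{5}$$

**Proof:** Indices with $v_i=0$ can be left unchanged, so we omit them. The hypotheses give

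$$\sum_iV_i^2\preceq2\eta^{-2}I.\tag{6}$$

Put $\theta=\eta^6$ and $\kappa=\eta/n$.

*Step 1. An extremal state.* A *state* consists of $x\in[0,1]^m$ with $\sum x_i=\sum y_i$, together with disjoint index sets $J,J_+,J_-$ whose union contains every $i$ with $0<x_i<1$. For a state define

$$p_i=(1+\eta)x_i(1-x_i)+\eta^3,\qquad \mathcal S(Z)=\sum_{i\in J}p_iV_iZV_i,$$

$$W_\pm=\pm W+\theta^3\sum_{i\in J_\pm}p_iV_i,\qquad T=W\otimes1+\sum_{i\in J}\sqrt{p_i}\,V_i\otimes s_i .$$

Two functions control the edges of the spectrum:

$$F_\pm=\min\big\{\lambda+\kappa\operatorname{tr}Z:\ Z\succ0,\ Z^{-1}+W_\pm+\mathcal S(Z)\preceq\lambda I\big\}-2.\tag{7}$$

The minimum is attained and is continuous in $x$, since bounding the objective bounds both $Z$ and $Z^{-1}$.

The remaining functions control the interior. For $t\in\eta\mathbf Z\cap[-3,3]$, let $f_t(\lambda)=\sqrt{(\lambda-t)^2+\eta^2}$ and

$$F_t=\frac1n(\operatorname{tr}\otimes\tau)f_t(T)-\int f_t\,d\nu+\frac\eta n\sum_{i\in J}p_i\ell_i^2 .$$

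We write $F_\omega$ for any of these functions. There are at most $7/\eta$ of them.

Choose a state minimising $\mathcal F=\sum_\omega e^{F_\omega/\eta}$. Among all minimisers, choose one for which $N=|J|$ is smallest.

For comparison, take the state $x=y$ with every index in $J$. There $\mathcal S(I)\preceq(1+3\eta)I$, and $Z=I$ gives $F_\pm\le4\eta$. Adding the term $((1+3\eta)I-\mathcal S(I))^{1/2}\otimes s_0$ to $T$ and using (F1) and (F2) gives $F_t\le4\eta$. At the extremal state, therefore,

$$F_\omega\le\eta_1:=\eta\,(4+\log(7/\eta))\quad\text{for all }\omega .$$

It follows that $\pm W\preceq W_\pm\preceq(2+\eta_1)I$. By (F2), the second inequality in (4) holds at the grid points with error $\eta+\eta_1$. The difference of its two sides is 2-Lipschitz in $t$ and is constant on each of $t\ge3$ and $t\le-3$. Hence (4) holds for small $\eta$.

Since $\theta^3p_i\ge\eta^{21}$, we also have

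$$\eta^{21}\sum_{i\in J_\pm}V_i\preceq W_\pm\mp W\preceq5I.$$

Thus (5) follows if $N<8\eta^{-7}$. We suppose that $N\ge8\eta^{-7}$ and derive a contradiction.

Every $i\in J$ has $0<x_i<1$. Otherwise we could remove $i$ from $J$ without increasing any $F_\omega$, by (F2). Moreover, if $Z$ is a minimiser in (7), for either sign, then

$$v_i^TZv_i<\theta^3\qquad(i\in J).\tag{8}$$

Otherwise we could move $i$ from $J$ to $J_\pm$. This replaces $p_i(v_i^TZv_i)V_i$ in that constraint by $\theta^3p_iV_i$, and again increases no $F_\omega$.

*Step 2. A second-order expansion.* From now on, row indices range over $J$. Replace $x$ by $x+s\xi$, where $\xi\in\mathbf R^J$. Then $W$ changes by $sH_0$, where $H_0=\sum\xi_iV_i$, and $p_i$ becomes

$$p_i+sp_i'\xi_i-(1+\eta)s^2\xi_i^2,\qquad p_i'=(1+\eta)(1-2x_i).$$

Note that $\eta^3\le p_i\le1$ and $|p_i'|\le2$.

Let $W_*$ be one of $W,W_+,W_-$. Suppose that a real or complex symmetric matrix $Z(s)=Z+sU+s^2U_2+O(s^3)$ solves

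$$Z^{-1}+W_*+\mathcal S(Z)=zI\tag{9}$$

along this path, with $z$ fixed. Put

$$\mathcal L(U)=Z^{-1}UZ^{-1}-\mathcal S(U),\quad H=Z^{-1}UZ^{-1},\quad g_i=v_i^TZv_i,\quad u_i=v_i^TUv_i .$$

The terms of order $s$ give

$$\mathcal L(U)=\sum_i(\pm1+p_i'g_i)\xi_iV_i,\qquad H=\sum_ih_iV_i,\quad h_i=(\pm1+p_i'g_i)\xi_i+p_iu_i,\tag{10}$$

where the minus sign occurs only for $W_-$. The terms of order $s^2$ give

$$\mathcal L(U_2)=HZH+\sum_i\big(p_i'\xi_iu_i-(1+\eta)g_i\xi_i^2\big)V_i .$$

The map $\mathcal L$ is symmetric for the bilinear form $\operatorname{tr}(UU')$. So for any symmetric $\rho$, with $\rho_i=v_i^T\rho v_i$,

$$\operatorname{tr}\big(\mathcal L(\rho)U_2\big)=\operatorname{tr}(\rho HZH)+\sum_i\rho_ip_i'\xi_iu_i-(1+\eta)\sum_i\rho_ig_i\xi_i^2.\tag{11}$$

*Step 3. The edges.* Fix a sign, and let $(\lambda,Z)$ be a minimiser in (7). The problem is convex and strictly feasible, so it has a Lagrange multiplier $\rho\succeq0$. Stationarity in $Z$ reads $\mathcal L(\rho)=\kappa I$, that is,

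$$\rho=Z(\mathcal S(\rho)+\kappa I)Z\succ0 .$$

By complementary slackness, (9) holds with $z=\lambda$. With $K_{ij}=(v_i^TZv_j)^2$ we also obtain

$$\sum_ip_i\rho_iK_{ij}<\rho_j.\tag{12}$$

The map $\mathcal L$ is invertible. Indeed, $\mathcal L(U)=0$ implies $u_j=\sum_iK_{ij}p_iu_i$. Then (12) forces $\max_j|u_j|/\rho_j=0$, and so $U=Z\mathcal S(U)Z=0$.

The implicit function theorem now gives a solution $Z(s)$ of (9). Thus $\lambda+\kappa\operatorname{tr}Z(s)-2$ is an upper bound for $F_\pm$ along the path, exact at $s=0$. Its coefficient $b_\pm(\xi)$ of $s^2$ is the right side of (11).

Define

$$Q_{ij}=(v_i^T\rho v_j)(v_i^TZv_j),\qquad q_i=Q_{ii}=\rho_ig_i,\qquad \hat K_{ij}=\sqrt{q_i/q_j}\;K_{ij}/g_i .$$

The matrix $Q$ is positive semidefinite by the Schur product theorem. Since $K_{ij}\le g_ig_j$, we have $\hat K_{ij}^2\le\rho_iK_{ij}/\rho_j$. Hence (12) and (8) give

$$\|\hat K\|_F^2\le\eta^{-3}N,\qquad \hat K_{ii}=g_i<\theta^3.\tag{13}$$

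Write $D_w=\operatorname{diag}(w)$. Put $\hat\xi=D_q^{1/2}\xi$, $\hat h=D_q^{1/2}h$ and $\hat Q=D_q^{-1/2}QD_q^{-1/2}$, so that $\operatorname{tr}\hat Q=N$. Since $u=Kh$, equations (10) and (11) become

$$\hat h=\pm\hat\xi+e,\qquad e=D_{p'}D_g\hat\xi+D_pD_g\hat K\hat h,$$

$$b_\pm(\xi)=\hat h^T\hat Q\hat h+\hat\xi^TD_{p'}\hat K\hat h-(1+\eta)|\hat\xi|^2 .$$

Both $\hat h$ and $e$ are linear in $\xi$. By (F3) and (13), there is a subspace of codimension at most $3\theta N$ on which

$$|\hat K\hat h|\le|\hat h|/\theta,\qquad |\hat Ke|\le|e|/\theta,\qquad |\hat Qe|\le|e|/\theta .$$

On this subspace $|e|\le2\theta^3|\hat\xi|+\theta^2(|\hat\xi|+|e|)$, so $|e|\le2\theta^2|\hat\xi|$. Replacing $\hat h$ by $\pm\hat\xi$ therefore changes the first term of $b_\pm$ by at most $5\theta|\hat\xi|^2$, and the second by at most $4\theta|\hat\xi|^2$. We conclude that, on this subspace and for $\omega=\pm$,

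$$b_\omega(\xi)\le\xi^T(Q^\omega+R^\omega)\xi-(1+\eta-9\theta)\sum_iq_i^\omega\xi_i^2,\tag{14}$$

where $Q^\pm=Q$, $q^\pm=q$ and $R^\pm=\pm D_q^{1/2}D_{p'}\hat KD_q^{1/2}$.

*Step 4. The interior.* We now prove (14) for $\omega=t$, with $R^t=0$. In this step $\lesssim$ hides a factor $C\eta^{-C}$ that does not depend on $C_0$.

By (4) and (6), $\|T\|\lesssim1$. Take the rectangular contour with sides $\operatorname{Re}z=\pm(\|T\|+1)$ and $\operatorname{Im}z=\pm\eta/2$. The function $f_t$ is analytic for $|\operatorname{Im}z|<\eta$, so

$$(\operatorname{tr}\otimes\tau)f_t(T)=\frac1{2\pi i}\oint f_t(z)\operatorname{tr}G(z)\,dz .$$

By (3), $Z=G(z)$ solves (9) with $W_*=W$. It is analytic in $s$ because $p_i>0$. Differentiating (3) with respect to $W$ shows that $\mathcal L$ is invertible, with

$$\mathcal L^{-1}(E)=(\mathrm{id}\otimes\tau)\big[(z-T)^{-1}(E\otimes1)(z-T)^{-1}\big].$$

We apply (11) with $\rho=\mathcal L^{-1}(I)=-G'(z)$. On the contour,

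$$\|G\|_2\lesssim1,\qquad\|\rho\|_2\lesssim1,\qquad \|\mathcal L^{-1}(E)\|_F\lesssim\|E\|_F .$$

Let $\mathcal B$ be the map $w\mapsto\sum w_iV_i$. Its squared Frobenius norm is $\sum\ell_i^2\le\varepsilon^2N$. By (6), its Gram matrix satisfies $\sum_j(v_i^Tv_j)^2\ell_j\le2\eta^{-2}\ell_i$. The Schur test then gives $\|\mathcal B\|\lesssim1$.

Use the coordinates $\tilde\xi_i=\ell_i\xi_i$, and put $H_1=\sum p_i'g_i\xi_iV_i$. By (10),

$$u=\mathcal B^T\mathcal L^{-1}(H_0+H_1),\qquad H-H_0=H_1+\mathcal B(D_pu).$$

The map $\tilde\xi\mapsto H_0$ has columns of norm 1. By (F3), $\|H_0\|_F\lesssim|\tilde\xi|$ on a subspace $\mathcal V$ of codimension at most $\theta N$.

Since $|g_i|\lesssim\varepsilon$, the map $\tilde\xi\mapsto H_1$ has Frobenius norm $\lesssim\varepsilon\sqrt N$. The same bound holds for $\tilde\xi\mapsto u$ restricted to $\mathcal V$. To see this, use the Frobenius norm of $\mathcal B$ for the term in $H_0$, and its operator norm for the term in $H_1$.

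The quadratic form $\oint(\|H_1\|_F^2+|u|^2)\,|dz|$ on $\mathcal V$ thus has trace $\lesssim\varepsilon^2N$. By (F3) again, there is a subspace of total codimension at most $2\theta N$, independent of $t$, on which

$$\|H_0\|_F\lesssim|\tilde\xi|,\qquad \oint\big(\|H-H_0\|_F^2+|u|^2\big)|dz|\lesssim\varepsilon^2|\tilde\xi|^2 .$$

On this subspace, replace $H$ by $H_0$ in (11) and discard the middle term, using $|\rho_i|\lesssim\ell_i$. By the Cauchy–Schwarz inequality, the resulting error in the contour integral is $\lesssim\varepsilon|\tilde\xi|^2$. So the coefficient $b_t(\xi)$ of $s^2$ in $F_t$ satisfies

$$b_t(\xi)-\Big(\xi^TQ^t\xi-(1+\eta)\sum_iq_i^t\xi_i^2\Big)\lesssim\frac\varepsilon n|\tilde\xi|^2,\tag{15}$$

where

$$Q^t_{ij}=\frac1{2\pi in}\oint f_t(z)\,(v_i^T\rho v_j)(v_i^TGv_j)\,dz,\qquad q_i^t=Q_{ii}^t+\frac\eta n\ell_i^2 .$$

Write $G(z)=\int(z-\lambda)^{-1}d\Omega(\lambda)$, where $\Omega$ is a measure with real positive semidefinite values, and put $\Omega_{ij}=v_i^T\Omega v_j$. Since $\rho=-G'$, integration by parts gives

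$$Q_{ij}^t=\frac1{2n}\iint\frac{f_t'(\lambda)-f_t'(\lambda')}{\lambda-\lambda'}\,d\Omega_{ij}(\lambda)\,d\Omega_{ij}(\lambda').$$

The kernel is non-negative because $f_t$ is convex. Hence $Q^t\succeq0$ by the Schur product theorem, and $q_i^t\ge\eta\ell_i^2/n$. For $C_0$ large enough, (15) now implies (14).

*Step 5. A descent direction.* Intersect the subspaces found in Steps 3 and 4. Require also that $\sum\xi_i=0$, and that the coefficient of $s$ vanish in each of the expansions above. These are at most $8/\eta\le\theta N$ further conditions. We obtain a subspace $\mathcal E$ of codimension at most $9\theta N$. For $\xi\in\mathcal E$, with $w_\omega=e^{F_\omega/\eta}$,

$$\mathcal F(x+s\xi)\le\mathcal F(x)+\frac{s^2}\eta\sum_\omega w_\omega b_\omega(\xi)+O(s^3).$$

Put $d=\sum_\omega w_\omega q^\omega$, and let $\Pi$ be the orthogonal projector onto $D_d^{1/2}\mathcal E$. Take $\xi=D_d^{-1/2}\Pi\zeta$, with $\zeta$ a standard Gaussian vector. Then

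$$\mathbf E\sum_id_i\xi_i^2\ge(1-9\theta)N,\qquad \mathbf E\sum_\omega w_\omega\,\xi^TQ^\omega\xi\le N .$$

The second inequality holds because $\sum w_\omega Q^\omega$ is positive semidefinite with diagonal at most $d$.

Next let $\tilde R=w_\pm D_d^{-1/2}R^\pm D_d^{-1/2}$. Since $w_\pm q^\pm\le d$, (13) gives $|\operatorname{tr}\tilde R|\le2\theta^3N$ and $\|\tilde R\|_F\le2\eta^{-3/2}\sqrt N$. Therefore

$$\mathbf E\,w_\pm\xi^TR^\pm\xi=\operatorname{tr}\tilde R-\operatorname{tr}\big((I-\Pi)\tilde R\big)\le(2\theta^3+6\eta^{3/2})N .$$

Substituting in (14), we find

$$\mathbf E\sum_\omega w_\omega b_\omega(\xi)\le\big(-\eta+O(\eta^{3/2})\big)N<0$$

when $\eta_0$ is small. Some $\xi\in\mathcal E$ therefore decreases $\mathcal F$ for small $s$. This contradicts the choice of the state. #

Lemma 1 also gives a cruder rounding, which we need at the start and at the end. Write $\sigma(y)=\|\sum y_i(1-y_i)V_i^2\|_2^{1/2}$.

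**Lemma 2.** Let $\varepsilon>0$, $\ell_i\le\varepsilon$ and $y\in[0,1]^m$, and let $j_0\ge0$ be an integer. There is $y'\in[0,1]^m\cap2^{-j_0}\mathbf Z^m$ with

$$\Big\|\sum(y_i'-y_i)V_i\Big\|_2\le C2^{-j_0/2}(\sigma(y)+\varepsilon),\qquad \sigma(y')\le\sigma(y)+C\varepsilon,\qquad\Big|\sum(y_i'-y_i)\Big|\le2 .$$

**Proof:** We first show that any vectors $a_i$ admit signs $\chi_i$ with

$$\Big|\sum\chi_i\Big|\le1,\qquad \Big\|\sum\chi_ia_ia_i^T\Big\|_2\le C\,\Sigma,\qquad\text{where }\Sigma^2=\Big\|\sum(a_ia_i^T)^2\Big\|_2.\tag{16}$$

We may assume $\Sigma>0$, and we have $|a_i|^2\le\Sigma$. Fix an admissible $\eta$ and apply Lemma 1 with $y_i=\frac12$ and $V_i=\eta^{C_0}a_ia_i^T/\Sigma$. Round the remaining fractional coordinates in any way that changes their sum by at most $\frac12$. By (5), this changes $W$ by a bounded amount in norm. The signs $\chi_i=2x_i-1$ then satisfy (16).

After an arbitrarily small perturbation we may assume that $y\in2^{-j}\mathbf Z^m$ for some $j>j_0$. Let $I_j$ be the set of indices for which $2^jy_i$ is odd. Then $\|\sum_{I_j}V_i^2\|_2\le2^{j+1}\sigma(y)^2$. For $i\in I_j$ put

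$$a_i=\big(v_i,\ \sqrt{y_i\ell_i/\varepsilon}\;v_i,\ \sqrt{(1-y_i)\ell_i/\varepsilon}\;v_i\big)\in\mathbf R^{3n}.$$

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence $\Sigma^2\le6\|\sum_{I_j}V_i^2\|_2$. The diagonal blocks in (16) give

$$\Big\|\sum_{I_j}\chi_iV_i\Big\|_2+\varepsilon^{-1}\Big\|\sum_{I_j}\chi_i(1-2y_i)V_i^2\Big\|_2\le C2^{j/2}\sigma(y).$$

Replace $y_i$ by $y_i+2^{-j}\chi_i$ for $i\in I_j$. The new vector lies in $[0,1]^m\cap2^{-j+1}\mathbf Z^m$. Its coordinate sum has changed by at most $2^{-j}$, and $\sum y_iV_i$ has changed by at most $C2^{-j/2}\sigma(y)$ in norm.

By concavity of $y(1-y)$, the quantity $\sigma(y)^2$ has grown by at most $C\varepsilon2^{-j/2}\sigma(y)$. So $\sigma(y)$ has grown by at most $C\varepsilon2^{-j/2}$. Repeating down to $j=j_0+1$ and summing the geometric series proves the lemma. #

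**Proof (of Theorem 1):** Scale so that $\sigma=1$. Let $\eta$ be the smallest power of 2 with $\varepsilon\le\eta^{C_0}$.

If $\eta>\eta_0$, then $\varepsilon$ is bounded below by an absolute constant. Lemma 2 with $j_0=0$, followed by adding or removing at most two indices, gives $\|W\|_2=O(1)$. This suffices when $C$ is large.

Otherwise we proceed in four stages.

1. Apply Lemma 2 with $2^{-j_0}=\eta^2$. This changes $\sum y_iV_i$ by $O(\eta)$, and leaves $\sigma(y')\le1+C\varepsilon$.
2. Apply Lemma 1 to the fractional coordinates of $y'$, with the matrices $V_i/(1+C\varepsilon)$. By (5), the resulting vector $x$ has $\sigma(x)^2=O(\varepsilon\eta^{-21})=O(\eta^2)$.
3. Apply Lemma 2 to $x$ with $j_0=0$. This changes $\sum x_iV_i$ by $O(\eta)$.
4. Add or remove at most four indices to make the size exactly $k$. This changes the sum by at most $4\varepsilon$.

The final $W$ differs by $O(\eta)$ in spectral norm from a matrix satisfying (4). So it satisfies (4) with an error $\delta_1=O(\sqrt\eta)$ in place of $\sqrt\eta$. This proves (a).

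On a compact interval, every convex 1-Lipschitz function is a constant plus a positive mixture, of total mass at most 1, of the functions $|\lambda-t|$. This proves (b).

For (c), put $t=\gamma(l/n)$ and apply (b) to $(\pm\lambda-t)_+$. We get

$$\sum_{j\le l}\lambda_j(\pm W)\le lt+\operatorname{tr}(\pm W-tI)_+\le\sum_{j\le l}\gamma_j+n\delta_1 .$$

If $l\ge n\sqrt{\delta_1}$, the error is at most $l\sqrt{\delta_1}$. For smaller $l$, use (a) and $\gamma(u)\ge2-O(u^{2/3})$, which give an error $O(l\delta_1^{1/3})$.

The same argument with $(|\lambda|-t)_+$ and $t=\gamma(l/(2n))$ applies to singular values. It bounds the sum of the $l$ largest singular values of $W$ by that of $\Gamma$, plus $O(l\delta_1^{1/3})$. The sum for $\Gamma$ is at least $l\int|\lambda|\,d\nu$, so the error is a relative one. Ky Fan's dominance theorem now gives (d). #

For the selection problem we take $v_i=(X^TX)^{-1/2}x_i$. Then $\sum V_i=I$, and the $\ell_i$ are the leverages.

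**Corollary 1.** Suppose that all leverages of $X$ are at most $\mu$, and that $\varepsilon^2:=\mu/(r(1-r))\le1$. There is a permutation matrix $P$ such that (1) holds with

$$M=rI+\sqrt{\mu r(1-r)}\;W,$$

where $W$ satisfies (a)–(d). In particular, for $l=1,\dots,n$,

$$\left|\frac{\sigma_l^2(A)}{\sigma_l^2(X)}-r\right|\le(2+C\varepsilon^c)\sqrt{\mu r(1-r)} .$$

**Proof:** Take $y_i=r$ and $\sigma^2=\mu r(1-r)$ in Theorem 1. The last assertion follows from (a) and the Courant–Fischer theorem. #

The condition on the leverages can be dropped if the selected rows are rescaled.

**Corollary 2.** Let $X$ be any real matrix of rank $n$ with at least $k\ge n$ non-zero rows. Choose $t$ so that the numbers $y_i=\min(1,t\ell_i)$ sum to $k$. There is a set $S$ of $k$ rows such that

$$\sum_{i\in S}V_i/y_i=I+\sqrt{n/k}\;W,$$

where $W$ satisfies (a)–(d) with $\varepsilon=\sqrt{n/k}$.

**Proof:** Keep every row with $y_i=1$. Apply Theorem 1 to the vectors $v_i/\sqrt{y_i}$ with $0<y_i<1$. Their squared norms equal $1/t\le n/k$, and their variance matrix is $t^{-1}\sum(1-y_i)V_i\preceq(n/k)I$. #

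**Corollary 3.** If $v_i\in\mathbf R^n$, $\sum V_i=I$ and $\ell_i\le\mu\le\frac14$, the indices can be split into two sets $S_1,S_2$ with

$$\Big\|\sum_{i\in S_j}V_i-\tfrac12I\Big\|_2\le(1+C\mu^c)\sqrt\mu,\qquad j=1,2 .$$

**Proof:** Append a zero vector if $m$ is odd, and use Corollary 1 with $r=\frac12$. #

A standard concentration argument shows that the leading terms cannot be improved.

**Theorem 2.** Fix a rational $r\in(0,1)$ and $\delta>0$. For every sufficiently small rational $\alpha>0$, there are arbitrarily large matrices $X$ with $n=\alpha m$ and largest leverage $\mu\le2\alpha$ that have the following property. For *every* choice of $k=rm$ rows, $W=(M-rI)/\sqrt{\mu r(1-r)}$ satisfies

$$\sum_{j\le l}\lambda_j(\pm W)\ge\sum_{j\le l}\gamma_j-\delta l\quad(l\le n),\qquad |||W|||\ge(1-\delta)|||\Gamma|||$$

for both signs and every unitarily invariant norm.

**Proof:** Let $X$ consist of $n$ columns of a Haar-distributed element of $SO(m)$, and let $m\to\infty$ with $\alpha<\min(r,1-r)$. The leverages have a beta distribution, and $\mu\to\alpha$ in probability.

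For a fixed set of rows, the spectral distribution of $M$ converges to Wachter's law [17]. This law has density

$$\frac{\sqrt{(b_+-\lambda)(\lambda-b_-)}}{2\pi\alpha\lambda(1-\lambda)}\quad\text{on }[b_-,b_+],\qquad b_\pm=\big(\sqrt{r(1-\alpha)}\pm\sqrt{\alpha(1-r)}\big)^2 .$$

If $f$ is 1-Lipschitz, then $\frac1n\operatorname{tr}f(M)$ is a $(2/\sqrt n)$-Lipschitz function of $X$ in the Frobenius norm. By concentration on $SO(m)$ [16, Chapter 5], it deviates from its mean by more than $u$ with probability at most $2e^{-cmnu^2}$. There are fewer than $2^m$ subsets. A union bound over these, and over a finite net of functions $f$ on $[0,1]$, shows that the convergence is uniform over all choices of rows.

As $\alpha\to0$, Wachter's law, centred at $r$ and scaled by $\sqrt{\alpha r(1-r)}$, tends to $\nu$, and its support stays bounded. Given $u_0>0$, we thus obtain the stated bounds on partial sums for $l\ge u_0n$, and likewise for singular values.

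The average of the $l$ largest values decreases with $l$. Since $\gamma(u)\to2$ as $u\to0$, a small $u_0$ covers the remaining $l$. Ky Fan's theorem completes the proof. #

With $r=\frac12$, Theorem 2 also shows that the coefficient of $\sqrt\mu$ in Corollary 3 is optimal. Indeed, one of the two parts must contain $m/2$ rows.

## 3. Discussion

To compare Corollary 1 with (2), suppose that all leverages equal $n/m$. Then

$$\varepsilon^2=\frac nk+\frac n{m-k},\qquad M=r(I+\beta W),\qquad \beta^2=\frac nk-\frac nm,\qquad\operatorname{tr}W=0 .$$

Let $\varepsilon\to0$. By (a) and (b), $\frac1n\operatorname{tr}W^2\le1+o(1)$. Taylor expansion shows that one and the same selection satisfies

$$\frac rn\operatorname{tr}M^{-1}\le1+(1+o(1))\beta^2,\qquad \frac{(\det M)^{1/n}}r\ge1-\big(\tfrac12+o(1)\big)\beta^2,\qquad \Big\|\frac Mr-I\Big\|_2\le(2+o(1))\beta .$$

For large $n$, the first two inequalities agree with (2) up to and including the terms in $\beta^2$. The lower half of the third agrees to first order with the E-optimal bound of [18], and its upper half comes at no further cost. By contrast, the singular value estimate in [8] gives only $\lambda_n(M)\ge\big(1+\frac{(m-k)n}{k-n+1}\big)^{-1}$, which in this regime is of order $r/n$ when $r\le\frac12$. So for these matrices the worst-case guarantees for A-, D- and E-optimality do not compete at leading order.

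Corollary 2 reaches the leading term $2\sqrt{n/k}$ of [3] with weights fixed in advance, and it controls every other unitarily invariant norm as well. Corollary 3 lowers the leading term $\sqrt{2\mu}$ of [4, 14] to the optimal $\sqrt\mu$.

The results have three limitations. The constants $C$ and $c$ are poor, so the earlier bounds are better unless $\varepsilon$ is very small. The unweighted result involves the largest leverage, whereas (2) holds for every $X$. Finally, the proof works by local improvement, but we have not bounded the number of steps. We do not know whether, at a fixed ratio $k/n$, one selection from an arbitrary matrix can match Wachter's law for all the design criteria of [5, 13] at once.
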